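# Transformers Can Look Up the Excluded Middle: A Short Proof of Sullivan's Theorem on External Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sullivan (2024) shows that a fixed-precision transformer encoder can match the accuracy of a given NLI model when chains of external negation prefixes are added to the hypotheses. The original proof re-structures the input, translates the model into a counting logic and back, and takes eight lemmas. This paper gives a self-contained proof with one lemma. The new proof (i) uses no logic and no external theorem; (ii) leaves the input unchanged, settling a case that the original left open; and (iii) produces an explicit encoder with one layer and one attention head. We also state an unambiguity assumption that the original proof uses tacitly. The printed statement can fail without it, and our proof covers every instance in which that statement is true.

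## 1 Introduction

In natural language inference (NLI), a model reads a premise $P$ and a hypothesis $H$, and labels the pair *entailment*, *neutral*, or *contradiction*. An *external negation* prefix, such as *"it is not true that"*, changes this label predictably when it is placed before $H$: it exchanges *entailment* with *contradiction* and preserves *neutral*. Two prefixes therefore cancel. Following Sullivan (2024), we call this pattern the law of the excluded middle (LEM).

Sullivan finds that fine-tuned transformers struggle to *learn* LEM. His Theorem 1 shows that they can nevertheless *model* it. Given an encoder $T$, a finite dataset, and a length bound $w$, there is a fixed-precision encoder $T'$ that matches the accuracy of $T$ on the dataset and on all of its negated versions within the bound. The inputs to $T'$ first pass through an injective re-structuring map $f$.

This paper gives a much shorter proof. Because $T'$ is chosen after $w$, it has to label only finitely many strings, so we need not open up $T$ or make the network search for prefixes. One attention head reads the input as a numeral, and one feed-forward layer looks up the label of that numeral. Section 3 states the theorem, and Appendix A proves it in full.

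## 2 Related Work

The only earlier proof of the theorem that we know of is Sullivan's (2024, Appendix A). It uses three theorems of Chiang et al. (2023): one translates $T$ into the logic FOC[+;MOD], one puts the resulting formulas in normal form, and one translates formulas back into a transformer. In between, eight lemmas rewrite the formulas so that they locate, count, and skip the prefixes. Since this logic cannot compare positions, $f$ expands a string of length $n$ into a padded string of length $w(n+1)$, in which counts can simulate positions.

**Memorization by Transformers** It is well known that a length bound makes every language finite (Strobl et al., 2024). The plan of giving each input an identifier by attention and then looking up its label goes back at least to Yun et al. (2020). Merrill et al. (2022) encode a whole string as one rational number with one head, and decode it with an unrestricted activation function.

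The result closest to our Lemma 1 is that of Kajitsuka and Sato (2024), who show that one softmax head and a feed-forward layer can memorize a finite sample. They work in exact arithmetic with sequences of a common length, and rely on a separation estimate for the Boltzmann operator. Park et al. (2026) prove representation theorems for bounded-length inputs in a prescribed floating-point format. Our task is easier, since we may choose the precision last.

We borrow one device from Chiang and Cholak's (2022) construction for PARITY. Attention returns a quantity together with its normalizing factor, and three ReLUs then perform an equality test without dividing by that factor. Here this device removes the need for any estimate of softmax averages.

**Contributions** Memorization itself is not new. We contribute the reduction of Sullivan's theorem to it, and a short direct construction in the fixed-precision model that the theorem concerns. As a result, the map $f$ can be dropped. We also identify a tacit assumption of the original and show that it cannot simply be omitted. None of the results cited above is used in our proof.

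## 3 Can Transformers Model LEM on Plain Text?

Let $\Lambda=\{\mathcal E,\mathcal N,\mathcal C\}$ be the set of labels, and let $G$ be the permutation of $\Lambda$ that exchanges $\mathcal E$ and $\mathcal C$. Let $D=\{(P_i,H_i,L_i)\}_{i\in I}$ be a finite NLI dataset over a finite alphabet $\Sigma'$, and let $N$ be a finite set of negation prefixes over $\Sigma'$. As in the original, a model reads the concatenation $P_iH_i$, and $Acc$ denotes classification accuracy.

Write $N^*$ for the set of finite sequences of members of $N$, including the empty sequence $\epsilon$. A sequence $\eta\in N^*$ has $k(\eta)$ terms, and within a string it stands for their concatenation. The negated datasets are

$$D_\eta=\{(P_i,\ \eta H_i,\ G^{k(\eta)}(L_i))\}_{i\in I},$$

so that $D_\epsilon=D$. Call $(D,N)$ *unambiguous* if, for all $i,j\in I$ and $\eta,\theta\in N^*$,

$$P_i\eta H_i=P_j\theta H_j\ \Longrightarrow\ P_iH_i=P_jH_j\ \text{ and }\ k(\eta)\equiv k(\theta)\pmod 2. \tag{1}$$

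In words, an input determines which example was negated and whether its label was flipped. The original statement assumes only that no prefix is a substring of a concatenation of other prefixes, but its proof also uses (1). Appendix B explains this, and derives (1) from the substring assumption for ordinary datasets.

**Theorem 1.** *Let $D$ and $N$ be as above, let $w>\max_i|P_iH_i|$ be an integer, and let $T$ be a fixed-precision transformer encoder with an NLI classification head.*

*(i) If $(D,N)$ is unambiguous, there is a fixed-precision transformer encoder $T'$, with one layer and one attention head, such that*

$$Acc(T',D_\eta)=Acc(T,D)\quad\text{for every }\eta\in N^*\text{ with }\max_i|P_i\eta H_i|\le w. \tag{2}$$

*(ii) For arbitrary $(D,N)$, such a $T'$ exists whenever (2) can be satisfied by any classifier at all, after any re-structuring $f$ of its input.*

*Proof.* Appendix A. □

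Part (i) is Sullivan's conclusion with $\Sigma=\Sigma'$ and $f$ the identity. (For a strictly larger $\Sigma$, add an unused symbol.) In particular, $f$ is independent of $w$ and $T$, as the original order of quantifiers requires. Part (ii) shows that assuming (1) loses nothing: every true instance of the printed statement is covered, again with $f$ the identity.

## 4 Discussion

Sullivan suggests that plain text may lack the structure that transformers need in order to learn LEM, because his construction depends on $f$. Theorem 1 shows that, within a length bound, plain text suffices to *represent* LEM. Whether re-structuring helps a model to learn it remains an empirical question.

The proof also shows why the theorem holds. It uses $T$ only as a function from strings to labels, and it uses $G$ only as a permutation of order two. The theorem thus follows from the ability of encoders to store a finite table. That table need not be confined to $D$: Lemma 1 can prescribe the label of every string of length at most $w$, including premise–hypothesis pairs outside the dataset.

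## 5 Conclusion

Sullivan's theorem follows from a single lookup lemma, which has a direct proof with one attention head. Neither FOC[+;MOD] nor a re-structured input is needed.

## 6 Limitations

As in the original, $T'$ and its precision depend on $w$, and nothing is claimed about longer inputs or about learnability. Our encoder has embedding width ten, but its feed-forward layer has three hidden units per stored string, and the number of these strings can be exponential in $w$. We follow the main definition of Chiang et al. (2023), which omits layer normalization.

## A Proof of Theorem 1

### A.1 Fixed-Precision Encoders

We recall the one-layer, one-head case of the model of Chiang et al. (2023, Sections 3 and 5.1), on which the original theorem is based. The input $\sigma$ occupies positions $1,\dots,|\sigma|$, and a symbol CLS occupies position $0$. The vector $x_p\in\mathbb R^d$ at position $p$ is the sum of a word embedding and a positional encoding. The latter consists of $d/2$ pairs $(\sin 2\pi\xi_jp,\ \cos 2\pi\xi_jp)$, where the rational frequencies $\xi_j$ may be chosen freely. At position $0$ the layer computes

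$$y=x_0+\frac{\sum_{p=0}^{|\sigma|}e^{\ell_p}\,W_Vx_p}{\sum_{p=0}^{|\sigma|}e^{\ell_p}},\qquad \ell_p=\frac{W_Qx_0\cdot W_Kx_p}{\sqrt d},$$

and outputs $y+W_2\,\mathrm{ReLU}(W_1y+b_1)+b_2$. The NLI head maps this output affinely to three scores and returns the label with the largest score.

A *fixed-precision* encoder rounds its constants and intermediate results to multiples of $2^{-s}$ in $[-2^r,2^r)$, where $r$ and $s$ do not depend on the input. Our argument allows rounding at any step, and uses only that rounding a number in this range changes it by at most $2^{-s}$.

### A.2 Notation

- We identify $\Sigma'$ with $\{1,\dots,|\Sigma'|\}$.
- $\sigma_p$ is the $p^{th}$ symbol of $\sigma$. We set $\sigma_p=0$ when $p=0$ or $p>|\sigma|$, so distinct strings differ at some index $p\ge1$.
- $[p=0]$ is $1$ if $p=0$, and $0$ otherwise.

### A.3 Proof

**Lemma 1.** *Let $X$ be a set of strings over $\Sigma'$ of length at most $w$. For every function $g\colon X\to\Lambda$, there is a fixed-precision encoder with one layer and one attention head that returns $g(\sigma)$ on every $\sigma\in X$.*

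*Proof.* **Numbering the strings.** Put $a_p=\sin\frac{\pi p}{2w}$, so that $0=a_0<a_1<\dots<a_w$. For $\beta>0$, define

$$c(\sigma)=\sum_{p=1}^{w}\sigma_p\,e^{\beta a_p}.$$

Let $\sigma\ne\tau$ belong to $X$, and let $q$ be the last index at which they differ. As $\beta\to\infty$, we have $e^{-\beta a_q}(c(\sigma)-c(\tau))\to\sigma_q-\tau_q\neq0$, and hence $|c(\sigma)-c(\tau)|\to\infty$. Since $X$ is finite, we can fix $\beta$ such that

$$|c(\sigma)-c(\tau)|\ge1\quad\text{for all distinct }\sigma,\tau\in X. \tag{3}$$

**Reading the number.** Take $d=10$, $\xi_1=1/(4w)$, and $\xi_2=\dots=\xi_5=0$. The last eight coordinates of the positional encoding are then constant, so we can choose the word embeddings to give

$$x_p=\big(a_p,\ \cos\tfrac{\pi p}{2w},\ 1,\ \sigma_p,\ [p=0],\ 0,0,0,0,0\big).$$

Let the query be $\beta\sqrt{10}$ times coordinate 3 and let the key be coordinate 1, so that $\ell_p=\beta a_p$. Let $W_V$ copy coordinates 4 and 5 into coordinates 6 and 7, with zeros elsewhere. On input $\sigma\in X$, coordinates 6 and 7 of $y$ are then

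$$u=c(\sigma)\,v\qquad\text{and}\qquad v=\Big(\sum_{p=0}^{|\sigma|}e^{\beta a_p}\Big)^{-1}>0.$$

**Looking up the label.** For each $\tau\in X$, the quantity $t_\tau=u-c(\tau)v$ is a fixed linear function of $y$. Three hidden units therefore compute

$$h_\tau=\mathrm{ReLU}(t_\tau+v)-2\,\mathrm{ReLU}(t_\tau)+\mathrm{ReLU}(t_\tau-v)=\max(0,\ v-|t_\tau|).$$

Since $t_\tau=(c(\sigma)-c(\tau))\,v$, Equation 3 gives $h_\sigma=v$, and $h_\tau=0$ for $\tau\ne\sigma$. Assign coordinates 8, 9, and 10 to the three labels, let $W_2$ add each $h_\tau$ to the coordinate of $g(\tau)$, and let the head read these three coordinates. All biases are zero. The label $g(\sigma)$ receives the score $v>0$, and the other two labels receive $0$.

**Fixing the precision.** Running this network on all of $X$ involves finitely many constants and operations. Each operation is an addition, a multiplication, an exponential, a ReLU, or a division by a positive number, so it is continuous at its exact arguments. Choose $r$ such that all exact values lie strictly between $-2^r$ and $2^r$. By induction along the computation, each rounded value is in range for large $s$ and tends to its exact value as $s\to\infty$. The label $g(\sigma)$ wins strictly in exact arithmetic, so it also wins for all sufficiently large $s$. Since $X$ is finite, one $s$ serves for every $\sigma\in X$. □

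We now prove the theorem. Let $X$ be the set of all strings $P_i\eta H_i$ of length at most $w$, where $i\in I$ and $\eta\in N^*$. For part (i), define

$$g(P_i\eta H_i)=G^{k(\eta)}\big(T(P_iH_i)\big).$$

This is well defined by (1), because $G^2$ is the identity. Let $T'$ be the encoder that Lemma 1 gives for $g$. Since $G$ is a bijection, whenever $|P_i\eta H_i|\le w$ we have

$$T'(P_i\eta H_i)=G^{k(\eta)}(L_i)\iff T(P_iH_i)=L_i.$$

Thus $T'$ is correct on the $i^{th}$ example of $D_\eta$ exactly when $T$ is correct on the $i^{th}$ example of $D$. Averaging over $i$ gives (2).

For part (ii), suppose that a classifier $M$ satisfies (2) on inputs re-structured by $f$. Apply Lemma 1 to $g(\sigma)=M(f(\sigma))$. The resulting encoder makes the same predictions on the unchanged inputs, so it satisfies (2). □

## B The Unambiguity Condition

This appendix relates (1) to the original statement. It is not needed for the proof of Theorem 1.

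### B.1 Its Use in the Original Proof

Sullivan's Lemma 8(i) applies his Lemma 5 to every $P_iH_i$, and that lemma presupposes that no negation prefix starts after the first position of the string. The proof of his Lemma 7 takes the inserted $\eta$ to be the unique maximal block of prefixes starting after the first position of $P_i\eta H_i$, and finds the parity of $k(\eta)$ by counting within that block. Under these suppositions, the string $P_i\eta H_i$ determines both $P_iH_i$ and the parity of $k(\eta)$. This is condition (1).

### B.2 Ordinary Datasets

Suppose that the prefixes are non-empty and satisfy the original substring assumption. Then at most one of them can begin any given string. Hence every string $H$ factors in exactly one way as $\alpha H^\circ$, where $\alpha\in N^*$ and $H^\circ$ does not begin with a member of $N$.

Suppose also that the premises end in a separator token used nowhere else, and that $P_i=P_j$ and $H_i^\circ=H_j^\circ$ together imply $H_i=H_j$. The latter holds, for example, if no hypothesis in $D$ already begins with a negation prefix.

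If $P_i\eta H_i=P_j\theta H_j$, the separator gives $P_i=P_j$, and unique factorization gives $H_i^\circ=H_j^\circ$. Therefore $H_i=H_j$, and unique factorization now gives $\eta=\theta$. So (1) holds.

### B.3 A Counterexample Without It

The substring assumption alone does not suffice, even if the labels of $D$ obey LEM. Let $N=\{\nu\}$, which satisfies that assumption vacuously, and let

$$D=\{(P,H,\mathcal E),\ (P,\nu H,\mathcal C),\ (P,\nu^3H,\mathcal C)\}.$$

Let $T$ always return $\mathcal E$, so that $Acc(T,D)=1/3$, and take $w\ge|P\nu^9H|$. Given any map $f$ and any classifier $M$, put $z_k=1$ if $M(f(P\nu^kH))=G^k(\mathcal E)$, and $z_k=0$ otherwise. Matching the accuracy of $T$ requires

$$z_k+z_{k+1}+z_{k+3}=1\qquad(0\le k\le6).$$

The equation for $k=3$ gives $z_m=1$ for some $m\in\{3,4,6\}$. The equations for $k=m-3$, $m-1$, and $m$ each contain $z_m$, and so force $z_{m-2}=z_{m-1}=z_{m+1}=0$. The equation for $k=m-2$ then reads $0=1$. Hence no choice of $f$ and $M$ satisfies the conclusion for this dataset.
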